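# Few Variables or the Curse of Dimensionality: A Dichotomy for Classes Closed under Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a class of continuous functions on the cubes $[0,1]^N$, $N=1,2,\dots$, which is closed under replacing each variable by a 1-Lipschitz function of any one variable. We ask how many point values, each known to within $\eta$, are needed to recover a member of $K$ with $N$ variables to accuracy $\epsilon$ in the uniform norm. There are only two possibilities. If $K$ is equicontinuous and can be uniformly approximated, to any accuracy, by functions of a bounded number of variables, then $O(\log N)$ values suffice for all fixed $\epsilon>\eta$. Otherwise there is an $\epsilon>0$ such that, for every $\eta>0$, even adaptive randomized algorithms need a number of values which is exponential in $N$. The same dichotomy holds with exact values for equicontinuous classes closed under affine substitutions and under truncation of the function values. For equicontinuous classes closed only under affine substitutions, the alternative to $O(\log N)$ noisy values is at least linear growth, and linear growth does occur.

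**Keywords** High dimension · Significant variables · Curse of dimensionality · Inverse theorems · Noisy information

**Mathematics Subject Classification** 41A63 · 41A46 · 65Y20 · 68Q32

## 1 Introduction

A function of many variables can be reconstructed from a moderate number of its values only if much more than its smoothness is known. In the uniform norm, the number of values needed grows exponentially with the dimension $N$ even for infinitely differentiable functions [15], and for monotone or convex ones [10]. This is the *curse of dimensionality*. The usual response is to propose a structural model and test whether it escapes the curse. DeVore, Petrova and Wojtaszczyk [6] did this for smooth functions of $\ell$ unknown coordinate variables, and showed that at a fixed accuracy $O(\log N)$ values are enough (see also [19]). For ridge functions [4, 7] and rank one tensors [14], the outcome depends on the details of the model. These results treat one class at a time. They leave open which classes escape the curse, and whether it can be escaped for a reason other than the one in [6].

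The present paper answers this question for classes that are closed under substitution of variables. A *model class* $K=(K_N)_{N\ge1}$ consists of a nonempty set $K_N$ of continuous functions on $\Omega_N:=[0,1]^N$ for each $N$. We assume that, together with $f\in K_M$, the class contains the functions

$$y\mapsto f\big(\varphi_1(y_{\sigma(1)}),\dots,\varphi_M(y_{\sigma(M)})\big),\qquad y\in\Omega_N, \tag{1.1}$$

where $\sigma:\{1,\dots,M\}\to\{1,\dots,N\}$ is arbitrary and the maps $\varphi_i:[0,1]\to[0,1]$ are of a specified kind. Thus variables may be permuted, fixed, rescaled, or set equal to one another.

We write $m_N(\epsilon,\eta)$ for the number of point values, each known to within $\eta$, needed to recover the members of $K_N$ to accuracy $\epsilon$ in the uniform norm $\|\cdot\|$. We compare it with

$$\rho=\rho(K):=\lim_{\ell\to\infty}\ \sup_N\ \sup_{f\in K_N}\ \inf\{\|f-g\|:\ g\in C(\Omega_N)\text{ depends on at most }\ell\text{ variables}\}.$$

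So $\rho=0$ means that $K$ is uniformly approximable by functions of few variables.

The simplest case of our results is the following. Suppose that (1.1) is allowed for all 1-Lipschitz maps $\varphi_i$, and that every $f\in K$ satisfies $|f(x)-f(y)|\le\|x-y\|_\infty$. Then, for all $N\ge2$ and $\eta>0$,

$$m_N(\epsilon,\eta)\le C\log N\quad\text{if }\epsilon>2\rho+\eta,\qquad\qquad m_N(\epsilon,\eta)\ge\tfrac1{18}e^{2\eta^2N}\quad\text{if }\epsilon<\rho/10,$$

where $C$ does not depend on $N$. The first bound is a simple consequence of the construction in [6]. The second is an inverse theorem to it. If the curse can be avoided at every accuracy, by any adaptive or randomized method, then $\rho=0$ and logarithmically many values already suffice. No such class needs, say, $N^2$ or $e^{\sqrt N}$ values as its worst rate over all accuracies with small noise.

The paper is organized as follows. Section 2 fixes the assumptions and collects elementary bounds. In Sect. 3 we show that an equicontinuous class with $\rho>0$ contains *needles*. These are functions which are almost constant on almost all of some box, but which have a large oscillation on it. The argument uses a statement that we call the *Flat Box Property*. Section 4 treats 1-Lipschitz substitutions and proves the dichotomy with no smoothness assumption (Theorem 4.2).

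Section 5 treats equicontinuous classes closed under affine substitutions. If the class is also closed under truncation, the dichotomy holds for exact values (Theorem 5.2). Without truncation, $\rho>0$ forces at least linear growth for noisy values (Theorem 5.3), and this cannot be improved. The Flat Box Property is proved in the last section, by means of Brouwer's fixed point theorem.

The closest earlier result is a theorem of Austin [1], which descends from work of Kahn, Kalai and Linial [11] and Friedgut [8]. It says that every function which is Lipschitz for $\|\cdot\|_\infty$ is close *in $L_1$* to a function of few variables. Austin notes that $\max_i x_i$ rules out a uniform version. Our results show that, in a class closed under 1-Lipschitz substitutions, every failure of the uniform version causes the curse.

We borrow three ideas. The variance estimate in Sect. 6 is the semigroup proof of an inequality of Talagrand [18], as in [5]. The passage from local to global dependence in Sect. 3 is a real-valued relative of theorems of Simon [17] and of Nisan and Szegedy [13] on Boolean functions. Merging variables at random is the device used in [6] for upper bounds, and here it gives lower bounds. We have not seen the fixed point argument elsewhere, although the boxes it produces recall the staircase vectors in Gowers's theorem on $c_0$ [9].

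We count point values and ignore computational cost. The accuracy is fixed while $N$ grows, and the norm is always the uniform one. The closure assumptions link different dimensions, so they exclude weighted spaces with a prescribed order of the variables.

## 2 Simple Facts about Model Classes

### 2.1 Assumptions and Examples

The modulus of continuity of a model class is

$$\omega(t):=\sup\{|f(x)-f(y)|:\ N\ge1,\ f\in K_N,\ \|x-y\|_\infty\le t\}.$$

We call $K$ *equicontinuous* if $\omega(t)\to0$ as $t\to0$. Since $\omega$ is subadditive, $\omega(1)$ is then finite, and it bounds the oscillation of every $f\in K$. We shall use three closure properties.

**Affine Assumption** The function (1.1) belongs to $K_N$ whenever $f\in K_M$ and all the $\varphi_i$ are affine. Constant maps are allowed.

**Contraction Assumption** The function (1.1) belongs to $K_N$ whenever $f\in K_M$ and all the $\varphi_i$ are 1-Lipschitz.

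**Truncation Assumption** If $f\in K_N$ and $\theta\in\mathbb R$, then $\max(f,\theta)$ and $\min(f,\theta)$ belong to $K_N$.

The second assumption implies the first. None of these operations increases $\omega$ or $\rho$. Hence our theorems also describe the closure of an *arbitrary* equicontinuous class under them, in terms of the value of $\rho$ for the original class.

Here are some examples, where $0<p\le1$.

(a) The functions of at most $\ell$ variables with $\mathrm{Lip}\,\alpha$ seminorm at most one, considered in [6], satisfy all three assumptions and have $\rho=0$.

(b) The functions with $|f(x)-f(y)|\le\sum_i a_i|x_i-y_i|$ for some $a_i\ge0$ with $\sum_i a_i^p\le1$ satisfy all three assumptions. If $p<1$ then $\rho=0$, because all but the $\ell$ largest $a_i$ sum to at most $\ell^{1-1/p}$. If $p=1$, the mean of the variables shows that $\rho\ge1/2$.

(c) Fix any family of 1-Lipschitz functions $F$ on the spaces $(\mathbb R^k,\|\cdot\|_\infty)$ which is closed under truncation. The functions $F(Ax+b)$, where $b$ is arbitrary and the rows of $A$ lie in the unit ball of $\ell_p$, satisfy the Affine and Truncation Assumptions. This includes ridge functions and multi-index models with Lipschitz profiles.

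(d) The additive functions $\sum_i g_i(x_i)$ with $\sum_i|g_i|_{\mathrm{Lip}1}\le1$ satisfy the Contraction Assumption and have $\rho\ge1/2$.

### 2.2 Algorithms

An algorithm chooses at most $m$ points of $\Omega_N$, adaptively and possibly at random. It receives the values at these points of a function $\tilde f$ with $\|f-\tilde f\|\le\eta$, and it returns a function $\hat f$. We require that $\|f-\hat f\|\le\epsilon$ with probability at least $2/3$, for every $f\in K_N$ and every such $\tilde f$. Then $m_N(\epsilon,\eta)$ is the least $m$ for which a measurable algorithm of this kind exists, or $\infty$ if there is none. This is the usual setting of bounded noise [16], and $\eta=0$ means exact values.

The full grid of spacing $1/L$ shows that $m_N(\epsilon,\eta)\le(L+1)^N$ when $\omega(1/L)+\eta\le\epsilon$. If $\rho$ is small, far fewer points are needed.

**Theorem 2.1** *Let $K$ be equicontinuous, and let $\eta\ge0$ and $\epsilon>2\rho+\eta$. Then $m_N(\epsilon,\eta)\le C\log N$ for all $N\ge2$, with $C$ independent of $N$. The algorithm is deterministic and nonadaptive.*

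*Proof* Choose $\rho'>\rho$ and an integer $L$ with $2\rho'+\omega(1/L)+\eta\le\epsilon$. Choose $\ell$ so that each $f\in K$ is within $\rho'$ of a function of a set $S_f$ of at most $\ell$ variables. By [6, Sects. 4 and 5], there is a set $\mathcal P\subset\Omega_N$ of at most $C(\ell)(L+1)^{2\ell}\log N$ points whose projection onto any set of at most $2\ell$ coordinates is the whole grid of spacing $1/L$. We ask for the values on $\mathcal P$.

Let $f,f'\in K_N$ both be consistent with the answers, and let $x\in\Omega_N$. Some $P\in\mathcal P$ is within $1/L$ of $x$ in all coordinates from $S_f\cup S_{f'}$. Therefore $|f(x)-f(P)|\le2\rho'+\omega(1/L)$, and the same holds for $f'$. Since $|f(P)-f'(P)|\le2\eta$, we obtain $|f(x)-f'(x)|\le2\epsilon$. We take $\hat f$ to be the average of the upper and lower envelopes of the consistent functions. □

Our lower bounds use two standard arguments.

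**Lemma 2.2** *Let $g_+,g_-$ be random members of $K_N$ and let $\alpha$ be a random point of $\Omega_N$. Suppose that $g_\pm(\alpha)=v_\pm$, where $v_\pm$ are constants with $|v_+-v_-|>2\epsilon$. Suppose also that, for some constant $c$ and every fixed $y\in\Omega_N$,*

$$\mathbb P\big(|g_\pm(y)-c|>\eta\big)\le\beta .$$

*Then $m_N(\epsilon,\eta)\ge1/(6\beta)$.*

*Proof* Let $f$ be $g_+$ or $g_-$ according to an independent fair coin. Let $\tilde f:=f-\max\{-\eta,\min\{f-c,\eta\}\}$. This function is within $\eta$ of $f$, and it equals $c$ wherever $|f-c|\le\eta$.

Fix the random choices of an algorithm that uses $m$ points. Let $y^1,\dots,y^m$ be its queries, and $\hat f_0$ its output, when every answer is $c$. Outside an event of probability at most $m\beta$, we have $\tilde f(y^j)=c$ for all $j$, and so the output is $\hat f_0$. The number $\hat f_0(\alpha)$ is within $\epsilon$ of at most one of $v_+,v_-$. The probability of success is therefore at most $1/2+m\beta$, and it must be at least $2/3$. □

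**Lemma 2.3** *Suppose that $K_N$ contains $R$ functions at mutual distances greater than $2\epsilon$, all with values in one interval of length $D$. Then, for $\eta>0$,*

$$m_N(\epsilon,\eta)\ge\frac{\ln R-1}{\ln(2+D/\eta)} .$$

*Proof* Round all answers down to multiples of $\eta$. With its random choices fixed, the algorithm has at most $(2+D/\eta)^m$ possible outputs. Each is within $\epsilon$ of at most one of the functions. Hence $(2+D/\eta)^m\ge2R/3$. □

Suppose that $K$ is equicontinuous, satisfies the Affine Assumption, and contains a function with oscillation greater than $2\epsilon$. Restricting that function to a segment gives $g\in K_1$ with $|g(0)-g(1)|>2\epsilon$. Lemma 2.3, applied to $g(y_1),\dots,g(y_N)$, shows that the order $\log N$ in Theorem 2.1 is then exact when $\eta>0$.

We also need a coupling.

**Lemma 2.4** *Let $Z$ be a random variable in $[0,1]$ with $|\mathbb P(Z\le s)-s|\le h$ for all $s\in[0,1]$. Then $Z$ can be coupled with a uniform variable $U$ on $[0,1]$ so that $|Z-U|\le h$.*

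*Proof* The variable $\inf\{s\in[0,1]:\mathbb P(Z\le s)\ge U\}$ has the law of $Z$. By the hypothesis it lies between $U-h$ and $U+h$. □

## 3 Needles

A *box* is a product of closed subintervals of $[0,1]$, called its sides, some of which may be single points. We say that a box $Q$ is *$(\eta,\gamma)$-flat for $f$ with level $c$* if a uniformly distributed point $u\in Q$ satisfies

$$\mathbb P\big(|f(u)-c|>\eta\big)\le\gamma .$$

The following statement is proved in Sect. 6.

**Flat Box Property** Let $K$ be equicontinuous, and let $\eta,\gamma>0$. There is an integer $k=k(\omega,\eta,\gamma)\ge1$ with the following property. For every $M$, every $f\in K_M$, every box $Q\subset\Omega_M$ and every $x\in Q$, there is a box $Q'$ with $x\in Q'\subset Q$ which is $(\eta,\gamma)$-flat for $f$ and which differs from $Q$ in at most $k$ sides.

The point is that $k$ does not depend on $M$. If $f$ has a small oscillation on $Q'$, then the value $f(x)$ is nearly determined, within $Q$, by $k$ coordinates of $x$. These coordinates depend on $x$ and on $Q$. The next lemma removes this dependence.

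A *corner cube* is one of the $2^M$ boxes whose sides are $[0,1/2]$ or $[1/2,1]$. For a set $J$ of coordinates, $x^J$ denotes the point which agrees with $x$ on $J$ and has all other coordinates equal to $1/2$. Every corner cube which contains $x$ also contains $x^J$.

**Lemma 3.1** *Let $f\in K_M$. Suppose that for every corner cube $Q$ and every $x\in Q$ there is a set $S(Q,x)$ of at most $k$ coordinates such that*

$$|f(u)-f(x)|\le\delta\quad\text{whenever }u\in Q\text{ agrees with }x\text{ on }S(Q,x). \tag{3.1}$$

*Then, for every integer $L\ge1$, there is a set $J$ with $\#J\le2k^2(2L)^{2k}$ such that*

$$|f(x)-f(x^J)|\le5\delta+2\omega(1/L),\qquad x\in\Omega_M. \tag{3.2}$$

*Proof* Call a pair of points $(x,y)$ a *jump* if $|f(x)-f(y)|>3\delta+2\omega(1/L)$. Its *support* is the set of coordinates in which $x$ and $y$ differ.

*Step 1: A corner cube $Q$ contains at most $kL^{2k}$ jumps with pairwise disjoint supports.* Suppose it contains more. To each of these jumps $(x,y)$ attach the set $T:=S(Q,x)\cup S(Q,y)$. Say that $u\in Q$ is *near* the jump if $|u_i-x_i|\le1/L$ for all $i\in T$. A uniformly distributed $u\in Q$ is near a given jump with probability at least $L^{-2k}$. Hence some $u\in Q$ is near at least $k+1$ of the jumps. One of them, say $(x,y)$, has a support $B$ disjoint from $S(Q,u)$.

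Let $v$ agree with $y$ on $B$ and with $u$ elsewhere. Then $|f(u)-f(v)|\le\delta$ by (3.1). On $T$, the point $u$ is within $1/L$ of $x$, and the point $v$ is within $1/L$ of $y$. Using (3.1) twice more, we get

$$|f(u)-f(x)|\le\delta+\omega(1/L),\qquad|f(v)-f(y)|\le\delta+\omega(1/L).$$

These three inequalities contradict the definition of a jump.

*Step 2: Construction of $J$.* We begin with $J=\emptyset$. If (3.2) fails at some $x$, choose a corner cube $Q$ containing $x$ and put $T:=S(Q,x)\cup S(Q,x^J)$. The point $x^T$ agrees with $x$ on $T$, and the point $x^{T\cap J}$ agrees with $x^J$ on $T$. By (3.1), the pair $(x^T,x^{T\cap J})$ is a jump. Its support lies in $T\setminus J$. We replace $J$ by $J\cup T$ and repeat.

The jumps found in this way have disjoint supports. Since $\#T\le2k$, a random corner cube contains both points of a given one with probability at least $4^{-k}$. By Step 1, the process stops after at most $4^kkL^{2k}$ steps. Each step adds at most $2k$ elements to $J$. □

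**Proposition 3.2** *Let $K$ be equicontinuous, and let $0<\delta<\rho/5$. For all $\eta,\gamma>0$ there are an integer $M$, a function $f\in K_M$, and a box $Q\subset\Omega_M$ with sides of length at most $1/2$, such that $Q$ is $(\eta,\gamma)$-flat for $f$ and*

$$\max_Qf-\min_Qf>\delta .$$

*Proof* Suppose that this fails for some $\eta,\gamma$, and let $k=k(\omega,\eta,\gamma)$. Take any $f\in K$, any corner cube $Q$ and any $x\in Q$, and let $Q'$ be given by the Flat Box Property. The oscillation of $f$ on $Q'$ is then at most $\delta$. Let $S(Q,x)$ index the sides in which $Q'$ differs from $Q$. Every $u\in Q$ which agrees with $x$ on $S(Q,x)$ lies in $Q'$, so (3.1) holds.

Lemma 3.1 now gives $\rho\le5\delta+2\omega(1/L)$ for every $L$. Hence $\rho\le5\delta$, a contradiction. □

## 4 The Case of Contractive Substitutions

Proposition 3.2 gives needles which occupy as small a part of their box as we wish, but it says nothing about their dimension $M$. We now merge the $M$ variables into $N$ variables, where $N$ is prescribed, and we hide the needle at a random place.

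**Theorem 4.1** *Let $K$ be equicontinuous and satisfy the Contraction Assumption. If $0<\epsilon<\rho/10$, and if $\eta,h>0$ satisfy $\omega(h)<\eta$, then*

$$m_N(\epsilon,\eta)\ge\tfrac1{18}\,e^{2h^2N},\qquad N\ge1 .$$

*Proof* Put $\gamma:=e^{-2h^2N}$ and $\eta_0:=\eta-\omega(h)$. Proposition 3.2, with $\delta=2\epsilon$, gives $f\in K_M$ and a box $Q=\prod_i[a_i,b_i]$ which is $(\eta_0,\gamma)$-flat for $f$ with some level $c$. Define $X:\mathbb R^M\to Q$ by

$$X_i(s):=a_i+2(b_i-a_i)\operatorname{dist}(s_i,\mathbb Z).$$

Each $X_i$ is 1-periodic in $s_i$, and it is 1-Lipschitz because $b_i-a_i\le1/2$. The map $X$ is onto $Q$. If $U$ is uniform on $\Omega_M$, then $X(s+U)$ is uniform on $Q$ for every $s$. Choose $s^+$ and $s^-$ so that the values $v_\pm:=f(X(s^\pm))$ differ by more than $2\epsilon$.

Let $\sigma(1),\dots,\sigma(M)$ be independent and uniform on $\{1,\dots,N\}$, and let $\alpha$ be an independent uniform point of $\Omega_N$. We set

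$$g_\pm(y):=f\Big(X\big((s_i^\pm+y_{\sigma(i)}-\alpha_{\sigma(i)})_{i=1}^M\big)\Big),\qquad y\in\Omega_N .$$

These functions belong to $K_N$, and $g_\pm(\alpha)=v_\pm$.

Fix $y$, and let $z_j$ be the fractional part of $y_j-\alpha_j$. The $z_j$ are independent and uniform on $[0,1]$. The Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [12], states that

$$\sup_{0\le s\le1}\Big|\frac1N\#\{j:z_j\le s\}-s\Big|\le h \tag{4.1}$$

holds with probability at least $1-2e^{-2h^2N}=1-2\gamma$.

Condition on an $\alpha$ for which (4.1) holds. The variables $z_{\sigma(1)},\dots,z_{\sigma(M)}$ are then independent, and each satisfies the hypothesis of Lemma 2.4. So they can be coupled with a uniform $U\in\Omega_M$ in such a way that $|z_{\sigma(i)}-U_i|\le h$ for all $i$. Under this coupling,

$$\big|g_\pm(y)-f(X(s^\pm+U))\big|\le\omega(h).$$

Since $Q$ is flat, $|g_\pm(y)-c|>\eta$ has conditional probability at most $\gamma$. Its total probability is at most $3\gamma$, and Lemma 2.2 completes the proof. □

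If $\omega(t)\le t$, we let $h$ increase to $\eta$ and obtain the bound stated in the introduction. We can now prove the dichotomy, with no assumption on smoothness.

**Theorem 4.2** *Let $K$ satisfy the Contraction Assumption. Then exactly one of the following holds.*

(i) *$K$ is equicontinuous and $\rho=0$. In this case $m_N(\epsilon,\eta)=O(\log N)$ for all fixed $\epsilon>\eta\ge0$.*

(ii) *There is an $\epsilon>0$ such that, for every $\eta>0$, there is a $c>0$ with $m_N(\epsilon,\eta)\ge e^{cN}/18$ for all $N$.*

*Proof* The two cases exclude each other. For equicontinuous $K$, we apply Theorem 2.1 if $\rho=0$ and Theorem 4.1 if $\rho>0$.

If $K$ is not equicontinuous, there is an $\epsilon>0$ with $\omega(t)>2\epsilon$ for all $t>0$. Given $t$, choose $f\in K$ and points $x,x'$ with $\|x-x'\|_\infty\le t$ and $|f(x)-f(x')|>2\epsilon$. For a uniform $\alpha\in\Omega_N$, put

$$g_+(y):=f\Big(x+\max\{0,\,1-|y_1-\alpha_1|/t\}\,(x'-x)\Big),\qquad g_-(y):=f(x).$$

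Both functions belong to $K_N$. Lemma 2.2 applies with $c=f(x)$, $\eta=0$ and $\beta=2t$. Since $t$ is arbitrary, $m_N(\epsilon,\eta)=\infty$ for all $N$ and all $\eta\ge0$. □

We add three remarks on Theorem 4.1, under its assumptions on $K$.

First, it allows us to pass from one dimension to all dimensions. Suppose that $m_N(\epsilon,\eta)<e^{2h^2N}/18$ for a *single* $N$, where $\omega(h)<\eta$. Then $\rho\le10\epsilon$. Hence, for any $\epsilon'>20\epsilon+\eta'$, we have $m_n(\epsilon',\eta')=O(\log n)$ as $n\to\infty$.

Second, the lower bound does not depend on the form of the information. The function $\tilde f$ in Lemma 2.2 is continuous, so the bound holds for exact values of continuous functions within $\eta$ of $K_N$. This is the kind of perturbation considered in [6].

It also holds, up to a factor independent of $N$, if the algorithm may ask for integrals $\int f\,d\mu$, with error $\eta$, against signed measures of total variation at most one. To see this, carry out the construction with a tolerance $\eta_1\in(\omega(h),\eta)$. Then $|g_\pm-c|\le\omega(1)+\eta_1$ everywhere, and Fubini's theorem and Markov's inequality give

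$$\mathbb P\Big(\Big|\int(g_\pm-c)\,d\mu\Big|>\eta\Big)\le3\gamma\,\frac{\omega(1)+\eta_1}{\eta-\eta_1}.$$

The proof of Lemma 2.2 then applies with the answers $c\,\mu(\Omega_N)$.

Third, the noise cannot be omitted. The additive functions of Example (d) are recovered to accuracy $1/L$ from $NL+1$ exact values on the coordinate axes. By Theorem 4.1, every fixed noise level makes their complexity exponential for $\epsilon<1/20$. An instability of this kind is known for additive set functions [3]. Here it is shown to occur whenever $\rho>0$.

## 5 The Case of Affine Substitutions

The proof of Theorem 4.1 folds the interval, which an affine map cannot do. In this section we use affine substitutions only. We write $\bar t:=(t_1+\dots+t_N)/N$, and $\mathbf 0$ and $\mathbf 1$ for the two extreme corners of $\Omega_N$.

### 5.1 A Normal Form

We first show that $K_N$ contains a function which is almost constant on a large neighborhood of one corner and has a different value at the opposite corner.

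**Lemma 5.1** *Let $K$ be equicontinuous and satisfy the Affine Assumption. Let $0<\delta<\rho/5$, and let $h\in(0,1)$ satisfy $\omega(h)\le\delta/16$. For every $N$ there are $g\in K_N$ and $c\in\mathbb R$ such that*

$$|g(\mathbf 0)-c|>\delta/2,\qquad\text{and}\qquad|g(t)-c|\le\delta/4\quad\text{whenever }\bar t\ge1-h. \tag{5.1}$$

*Proof* Take an integer $L\ge1/h$ and a positive $\gamma<(L+1)^{-N}$. Proposition 3.2 gives $f\in K_M$, a box $Q$ which is $(\delta/8,\gamma)$-flat for $f$ with some level $c$, and a point $x\in Q$ with $|f(x)-c|>\delta/2$. Let $u$ be uniform on $Q$, and let $\sigma$ be an independent random map as in the proof of Theorem 4.1. We set

$$g(t):=f\big((x_i+t_{\sigma(i)}(u_i-x_i))_{i=1}^M\big).$$

Then $g\in K_N$ and $g(\mathbf 0)=f(x)$.

Fix $t$ with $\bar t\ge1-h$. The coordinates $Z_i:=x_i+t_{\sigma(i)}(u_i-x_i)$ are independent. If the $i$-th side of $Q$ is not a point, rescale it to $[0,1]$. Then $|Z_i-u_i|\le d_i$, where $d_i:=1-t_{\sigma(i)}$ is independent of $u_i$ and has mean at most $h$. Hence

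$$s-h\le\mathbb P(u_i\le s-d_i)\le\mathbb P(Z_i\le s)\le\mathbb P(u_i\le s+d_i)\le s+h .$$

By Lemma 2.4, the point $Z$ can be coupled with a uniform point of $Q$ at distance at most $h$. Therefore $|g(t)-c|\le\delta/8+\omega(h)$ with probability at least $1-\gamma$.

By the choice of $\gamma$, there are $u$ and $\sigma$ for which this inequality holds at all points $t$ of the grid of spacing $1/L$ with $\bar t\ge1-h$. Any other $t$ with $\bar t\ge1-h$ can be rounded upward to such a point. Rounding adds at most $\omega(h)$ to the bound, which gives (5.1). □

### 5.2 Exact Values

Under the Truncation Assumption it is enough to bound the function from one side, since truncation then makes it exactly constant. We obtain a one-sided bound by maximizing a perturbation of $g$.

**Theorem 5.2** *Let $K$ be equicontinuous and satisfy the Affine and Truncation Assumptions. If $\rho=0$, then $m_N(\epsilon,0)=O(\log N)$ for every $\epsilon>0$. If $\rho>0$, and $\delta,h$ are as in Lemma 5.1, then for $0<\epsilon<\delta h/32$ we have*

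$$m_N(\epsilon,0)\ge\tfrac16\,e^{hN/8},\qquad N\ge1 .$$

*Proof* The first statement is contained in Theorem 2.1. For the second, let $g$ and $c$ be given by Lemma 5.1. Replacing $K$ by $-K$ if necessary, we may assume that $g(\mathbf 0)>c+\delta/2$.

Let $p\in\Omega_N$ maximize $g(t)+\delta\bar t/4$. If $\bar t\ge1-h$, this expression is at most $c+\delta/2$, which is less than its value at $\mathbf 0$. Hence $\bar p<1-h$. Put $w_j:=1-p_j$ and $W:=\sum_jw_j$, so that $W>hN$. The maximality of $p$ gives

$$g\big((p_j+w_jt_j)_{j=1}^N\big)\le g(p)-\frac{\delta}{4N}\sum_{j=1}^Nw_jt_j,\qquad t\in\Omega_N. \tag{5.2}$$

Let $\theta:=g(p)-\delta h/16$, and let $\alpha$ be uniform on $\{0,1\}^N$. We set

$$g_+(y):=\max\Big\{\theta,\ g\big((p_j+w_j|y_j-\alpha_j|)_{j=1}^N\big)\Big\},\qquad g_-(y):=\theta .$$

The map $y_j\mapsto|y_j-\alpha_j|$ is affine on $[0,1]$, so $g_+\in K_N$. By (5.2) we have $g(\mathbf 1)\le\theta$. Thus $g_-$ is a truncation of the constant function $g(\mathbf 1)$, and it also belongs to $K_N$. Moreover, $g_+(\alpha)=g(p)$, which exceeds $\theta$ by $\delta h/16>2\epsilon$.

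For fixed $y$, the variables $|y_j-\alpha_j|$ are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality,

$$\mathbb P\Big(\sum_jw_j|y_j-\alpha_j|\le W/4\Big)\le\exp\Big(-\frac{W^2}{8\sum_jw_j^2}\Big)\le e^{-hN/8}.$$

Outside this event, (5.2) gives $g_+(y)=\theta$. We apply Lemma 2.2 with level $\theta$ and $\eta=0$. □

For ridge functions with Lipschitz profiles and ridge vectors in the unit ball of $\ell_1$, this gives a form of the curse proved by Doerr and Mayer [7]. Theorem 5.2 shows that the same conclusion holds for every class in Example (c) which is not uniformly approximable by functions of few variables.

### 5.3 Without Truncation

Under the Affine Assumption alone there is still a gap, although a smaller one.

**Theorem 5.3** *Let $K$ be equicontinuous and satisfy the Affine Assumption. If $0<\epsilon<\rho/40$ and $\eta>0$, then there is a $c>0$ such that $m_N(\epsilon,\eta)\ge cN$ for all sufficiently large $N$.*

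*Proof* Put $\delta:=8\epsilon$, and choose $h$ as in Lemma 5.1. Let $q:=\lceil e^2/h\rceil$ and $n:=\lfloor N/q\rfloor$. A random word in $\{1,\dots,q\}^n$ agrees with a given word in at least $j:=\lfloor hn\rfloor+1$ places with probability at most

$$\binom nj q^{-j}\le\Big(\frac e{hq}\Big)^j\le e^{-hn}.$$

A greedy choice therefore gives at least $e^{hn}$ words, any two of which agree in at most $hn$ places.

Label $nq$ of the $N$ variables as $y_{i,a}$, with $1\le i\le n$ and $1\le a\le q$. Let $g\in K_n$ satisfy (5.1). To each of the chosen words $w$ we associate the function $g_w(y):=g(y_{1,w_1},\dots,y_{n,w_n})$, which belongs to $K_N$.

Consider the point $y$ which is $0$ in the coordinates $(i,w_i)$ and $1$ in all others. There $g_w(y)=g(\mathbf 0)$. For any other chosen word $w'$, we have $g_{w'}(y)=g(t)$ with $\bar t\ge1-h$. Thus $\|g_w-g_{w'}\|>\delta/4=2\epsilon$, and Lemma 2.3 applies with $D=\omega(1)$. □

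The next example shows that linear growth is attained. It also shows that Theorems 4.1 and 5.2 fail under the Affine Assumption alone.

**Proposition 5.4** *Let $K_N$ consist of the functions $f(x)=\min_{i\le N}g_i(x_i)$, where each $g_i$ is concave and 1-Lipschitz. Then $K$ is equicontinuous, satisfies the Affine Assumption, and has $\rho\ge1/2$. For $0<\eta<1$, we have $m_N(8\eta,\eta)\le C(\eta)N$.*

*Proof* The first two properties are immediate, and $\min_ix_i$ gives the bound on $\rho$. Let $v^*:=\max f$, and fix a grid in $[0,1]$ of spacing $1/L\le\eta$.

Given a point $x$, write $v:=f(x)$, and let $f_i(s)$ be the value of $f$ when $x_i$ is replaced by $s$. Then $\min\{g_i(s),v\}\le f_i(s)\le g_i(s)$. We ask for $f(x)$, receiving $\tilde v$, and for every $f_i$ on the grid. A grid point $s$ is *accepted* for $i$ if the answer for $f_i(s)$ is at least $\tilde v-3\eta$.

Every accepted point has $g_i(s)\ge v-5\eta$, and every grid point with $g_i(s)\ge v-\eta$ is accepted. Since $\max g_i\ge v^*\ge v$, the smallest interval containing the accepted points contains a maximizer of $g_i$. By concavity, the value of $g_i$ at its midpoint is at least $(v^*+v-5\eta)/2$.

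We move every $x_i$ to this midpoint. The gap $d=v^*-v$ is then replaced by at most $d/2+5\eta/2$. After $\lceil\log_2(1/\eta)\rceil$ rounds it is at most $6\eta$.

For the final point $x$, the function $\min_if_i(y_i)$ lies between $\min\{f(y),v\}$ and $f(y)$. It is therefore within $6\eta$ of $f(y)$. One more round of queries determines each $f_i$ to within $2\eta$. □

## 6 Constructing Flat Boxes

It remains to prove the Flat Box Property. The obvious approach is to fix the influential variables at their values in $x$, but this can expose new influential variables without end. For example, take $x=\mathbf 0$, $Q=\Omega_M$, and

$$f(u)=\max_i\ \min\{u_i,\,1-u_1,\dots,1-u_{i-1}\}.$$

This function equals $u_1$ when $u_1\ge1/2$. Setting any of its variables to zero leaves the same function of the remaining ones. On the other hand, if we shorten a large number of the first sides to $[0,1/2]$, then $f$ is close to $1/2$ with high probability. In general, the right lengths of the sides will be found as a fixed point.

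We first record that a Lipschitz function with no influential variable has a small variance. This is a form of Talagrand's inequality [5, 18], and we include the short proof.

**Lemma 6.1** *Let $H\in C^1(\Omega_M)$ satisfy $\sum_i|\partial_iH|\le1$ everywhere. Suppose that $I_i:=\int_{\Omega_M}|\partial_iH|\le\theta<1$ for all $i$. Then the variance of $H$ on $\Omega_M$ is at most $2/\ln(1/\theta)$.*

*Proof* Let $\Phi$ be the standard normal distribution function. Consider $G(z):=H(\Phi(z_1),\dots,\Phi(z_M))$ on $\mathbb R^M$ with the Gaussian measure. It has the same variance as $H$. Since $\Phi'\le1$, we have $|\partial_iG|\le1$ and $\mathbb E|\partial_iG|\le I_i$.

We use three standard facts about the Ornstein–Uhlenbeck semigroup $P_t$ (see [2]):

$$\operatorname{Var}G=2\int_0^\infty\mathbb E|\nabla P_tG|^2\,dt,\qquad\nabla P_tG=e^{-t}P_t\nabla G,\qquad\|P_tu\|_2\le\|u\|_{1+e^{-2t}}.$$

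The last is Nelson's hypercontractive inequality. With $\tau=e^{-2t}$, they give

$$\operatorname{Var}G\le\int_0^1\sum_i\|\partial_iG\|_{1+\tau}^2\,d\tau\le\int_0^1\sum_iI_i^{2/(1+\tau)}\,d\tau\le\int_0^1\theta^{(1-\tau)/2}\,d\tau\le\frac2{\ln(1/\theta)} .$$

In the third inequality we used $I_i^{2/(1+\tau)}\le I_i\,\theta^{(1-\tau)/2}$ and $\sum_iI_i\le1$. □

**Theorem 6.2** *Every equicontinuous model class has the Flat Box Property.*

*Proof* We may assume that $\omega(1)>0$. Choose $t>0$ with $\omega(t)\le\eta/4$, and put

$$\Lambda:=\omega(1)/t,\qquad\theta:=\exp\Big(-\frac{8\Lambda^2}{\gamma\eta^2}\Big),\qquad k:=\lceil2/\theta\rceil .$$

Let $f\in K_M$. The function $u\mapsto\min_{y\in\Omega_M}\{f(y)+\Lambda\|u-y\|_\infty\}$ is $\Lambda$-Lipschitz on $\mathbb R^M$, and on $\Omega_M$ it lies between $f-\omega(t)$ and $f$. Mollifying it, we obtain a smooth function $F$ with

$$\sum_i|\partial_iF|\le\Lambda,\qquad|f-F|\le\eta/2\ \text{ on }\Omega_M .$$

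Let $Q=\prod_i[a_i,b_i]$ and $x\in Q$. For $r\in\Omega_M$, let $Q_r$ be the box obtained by contracting the $i$-th side of $Q$ toward $x_i$ by the factor $r_i$. Then $x\in Q_r\subset Q$. We parametrize $Q_r$ by

$$X^r_i(s):=x_i+r_i\big(a_i+(b_i-a_i)s_i-x_i\big),\qquad s\in\Omega_M,$$

and we define

$$H_r:=\Lambda^{-1}F\circ X^r,\qquad I_i(r):=\int_{\Omega_M}|\partial_iH_r| .$$

We have $\partial_iH_r=\Lambda^{-1}r_i(b_i-a_i)\,(\partial_iF)\circ X^r$. Therefore $\sum_i|\partial_iH_r|\le1$, each $I_i$ is continuous in $r$, and $I_i(r)=0$ when $r_i=0$.

Let $\kappa:[0,\infty)\to[0,1]$ be the continuous function which equals $1$ on $[0,\theta/2]$, equals $0$ on $[\theta,\infty)$, and is affine in between. The map

$$r\mapsto\big(\kappa(I_1(r)),\dots,\kappa(I_M(r))\big)$$

sends $\Omega_M$ continuously into itself. By Brouwer's theorem it has a fixed point $r$, which has two properties.

First, $I_i(r)<\theta$ for every $i$. Indeed, $I_i(r)\ge\theta$ would give $r_i=0$, and hence $I_i(r)=0$.

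Second, $r_i<1$ implies $I_i(r)>\theta/2$. Since $\sum_iI_i(r)\le1$, fewer than $2/\theta$ indices have $r_i<1$. Thus $Q':=Q_r$ differs from $Q$ in at most $k$ sides.

By the first property and Lemma 6.1, the variance of $F$ on $Q'$ is at most $2\Lambda^2/\ln(1/\theta)=\gamma\eta^2/4$. Let $c$ be the mean of $F$ on $Q'$. By Chebyshev's inequality, $|F-c|>\eta/2$ with probability at most $\gamma$. Since $|f-F|\le\eta/2$, the box $Q'$ is $(\eta,\gamma)$-flat for $f$ with level $c$. □

The bound on $k$ does not affect the lower bounds in Sects. 4 and 5. It matters only when one asks how many variables are needed to approximate a class that avoids the curse in a given dimension, and there our estimate is very large. We do not know the optimal estimate. We also do not know whether the range of accuracies between $\rho/10$ and $2\rho$, which Theorems 2.1 and 4.1 leave undecided, can be reduced to a single critical value.
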